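\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cX}{\mathcal X}
\newcommand{\cS}{\mathcal S}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\prd}{\bar\psi_{rd}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\erfinv}{erfinv}

\title{A short proof of the lifted random duality formula\\
for the Hebbian-Hopfield associative memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \cite{S24}, Stojnic derived the memory capacities of the Hebbian-Hopfield
network from one theorem. It identifies
\[
\xi(\delta)=\lim_{n\to\infty}\frac1{\sqrt n}\,\E\max_{x\in\cX(\delta)}|Gx|,
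\]
where $G$ is Gaussian and $\cX(\delta)$ is a slice of the hypercube, with a
stationary value of the \emph{fully lifted random dual}. The theorem assumes an
overlap concentration hypothesis and leaves the level of lifting open. We prove
the formula without the hypothesis. Every stationary value is an upper bound on
$\xi(\delta)$, there is a least one on the first $r$ levels, and it decreases to
$\xi(\delta)$ as $r\to\infty$. The proof is finite-dimensional. It uses the
Brascamp--Lieb inequality, an ordinary differential equation, Brouwer's theorem
and one algebraic identity.
\end{abstract}

\noindent\textbf{Index Terms: Hopfield network; Associative memory; Random
duality; Adaptive interpolation.}

\section{Introduction}

A Hopfield network \cite{Hop} stores $m$ patterns of $n$ bits in a quadratic
energy. Whether a pattern can be retrieved depends on the lowest energy at each
Hamming distance from it. For $m$ proportional to $n$, this is the ground state
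energy of a bipartite spin glass with one binary and one spherical species. We
give a short derivation of its limit, after a review of what is known.

\subsection{Relevant prior work}

\textbf{\emph{(i) Capacity estimates.}} The replica method predicts that an
energy well near each pattern survives up to $m/n\approx0.138$ \cite{AGS,SK}.
This is the AGS notion of a basin of attraction. Newman, Loukianova and
Talagrand \cite{New,Lou,Tal} proved lower bounds for the stricter NLT notion,
which asks for an energy barrier around the pattern.

\textbf{\emph{(ii) Lifted random duality.}} Stojnic \cite{S24} expressed both
capacities through $\xi(\delta)$. His main result, \cite[Theorem 2]{S24},
evaluates $\xi(\delta)$ by the stationarized fully lifted random duality theory
(sfl RDT) of bilinearly indexed (bli) processes \cite{S23a,S23b}. It assumes the
``complete sfl RDT frame'', in which the overlaps concentrate along a path of
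stationary points.

\textbf{\emph{(iii) Unconditional free energy formulas.}} Mourrat \cite{Mou}
proved a one-sided bound for bipartite models through a Hamilton--Jacobi
equation. The limit is now known for spherical species \cite{CMa} and for binary
species of fixed magnetization \cite{BM}. Ali, Boursier, Chen, Ho, Issa and
Mourrat \cite{ABC} combined the two to find the free energy of the Hopfield
model. Their Sections 2--4 treat a slice coupled to a sphere at positive
temperature, and this is the closest proof that we know of. A formula for
Gaussian patterns was announced in \cite{CCM}. Related perceptron formulas are
in \cite{OAI,CMb}. Chen and Mourrat \cite{CMb} also observed that, for a
bilinear interaction, convexity in one species is enough.

\textbf{\emph{(iv) Overlap concentration.}} In \cite{BM,ABC} the overlaps
concentrate because the disorder is log-concave given the sampled configuration,
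and a transitive symmetry removes the conditioning. Boursier and Mourrat credit
this idea to a quantitative proof of the Parisi formula (reference [1] of
\cite{BM}). The preprint \cite{Int} treats non-convex models by interpolation
and proves concentration for finite hierarchies with many levels. We know it
only from an excerpt, so it may share more with Section~\ref{sec:bli}.

\subsection{Our contributions}

Theorem~\ref{thm:main} is \cite[Theorem 2]{S24} with the frame removed. It holds
for every load and every $\delta\in(0,1)$, the endpoints being trivial. It also
settles the two choices that \cite{S24} leaves open: one takes the stationary
point of least value and lets the level grow. Section~\ref{sec:levels} shows
that an arbitrary fixed level would not do.

The proof in \cite{ABC}, which transfers that of \cite{BM}, builds a parabolic
equation and a diffusion in high dimension. It passes to a viscosity solution on
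an infinite-dimensional cone, uses convexity theorems for the binary and the
spherical initial conditions, and applies the Hopf formula. None of these steps
is needed here, and neither are cascades, ultrametricity or the cavity method.
Our proof has three parts.
\begin{enumerate}
\item One integration by parts formula, with the Brascamp--Lieb inequality,
bounds the variance of an overlap by twice the next increment of its mean
(Lemma~\ref{lem:conc}).
\item An ordinary differential equation then decouples the two species, with the
parameters of either one prescribed at will (Theorem~\ref{thm:interp}).
\item The identity (\ref{eq:key}) gives the upper bound and, with Brouwer's
theorem, the lower bound. It also gives the stationarity equations. The binary
functional is never analyzed for convexity in its path.
\end{enumerate}
All comparisons are made directly with the zero temperature functional, so no
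limit of variational problems has to be taken.

Several tools are borrowed. The nested averages are Guerra's \cite{Gue}. Step 1
of Lemma~\ref{lem:conc} is the idea described in (iv). Steering an interpolation
by a differential equation is the method of Barbier and Macris \cite{BaM}. The
spherical part of (\ref{eq:C}) is the Crisanti--Sommers entropy \cite{CS} in the
zero temperature form of \cite{ChS,JT}, and dualizing only one species is in the
spirit of \cite{CMb}. Our contribution is the short route through these tools
and the statement about stationary points.

Beyond textbook facts we quote one result, the \emph{Brascamp--Lieb inequality}
\cite{BL}: if $z\in\R^N$ has density proportional to $e^{-|z|^2/2-W(z)}$ with
$W$ convex, then $\Var(v\cdot z)\le|v|^2$ for every $v\in\R^N$.

\section{Mathematical setup}

\subsection{The ground state behind the capacity}

Let $m/n\to\alpha\in(0,\infty)$, and let $G\in\R^{m\times n}$ have independent
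standard normal entries. Write $|\cdot|$ for the Euclidean norm and $\mathbb S^m$
for the unit sphere of $\R^m$. Fix $\delta\in(0,1)$. Let $\cX=\cX(\delta)$ consist
of the $x\in\{\pm n^{-1/2}\}^n$ with exactly $\lfloor\delta n\rfloor$ negative
entries, and set
\[
a=1-2\delta,\qquad a_n=1-\frac{2\lfloor\delta n\rfloor}{n},\qquad
M_n=\frac1{\sqrt n}\,\E\max_{x\in\cX}\max_{y\in\mathbb S^m}y^TGx .
\]
Our object is $\xi(\delta)=\lim_nM_n$, whose existence is part of the theorem.
The maximum is a $1$-Lipschitz function of $G$, so the limit then also holds in
probability, without the expectation. In \cite{S24} the rows of $G$ stand for the
patterns that are not being retrieved, and both capacities are read off from the
energy profile $\xi_1(\delta)=-a^2-\xi(\delta)^2$. For $\delta\in\{0,1\}$ the
slice is a point and $\xi(\delta)=\sqrt\alpha$.

\subsection{Lifted averages}

Fix a level $r\ge1$ and exponents $0=c_1<c_2<\dots<c_r$, and put
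$d_k=c_{k+1}-c_k$. For $p\in\R^r$ write $p_0=0$ and $\Delta p_k=p_k-p_{k-1}$.
Define the simplex $\cS_r=\{p:0\le p_1\le\dots\le p_r=1\}$ and the bilinear form
\[
B(p,q)=\frac12\sum_{k=1}^rc_k(p_kq_k-p_{k-1}q_{k-1})
=\frac12\Big(c_rp_rq_r-\sum_{k<r}d_kp_kq_k\Big).
\]
Let $\omega_1,\dots,\omega_r$ be independent blocks of random variables, and let
$\cF_k$ be generated by the first $k$ of them. For a function $D$ of the blocks,
set
\[
X_r=D,\qquad
X_{k-1}=\frac1{c_k}\log\E_{\omega_k}e^{c_kX_k}\quad(2\le k\le r),\qquad
\varphi(D)=X_0=\E X_1 .
\]
The \emph{tilted law} of $D$ has density
\begin{equation}\label{eq:density}
\prod_{k=1}^re^{c_k(X_k-X_{k-1})}=\exp\Big(c_rD-\sum_{k=1}^{r-1}d_kX_k\Big)
\end{equation}
with respect to the original law. The $k$th factor is the conditional density of
$\omega_k$ given $\cF_{k-1}$. We write $\av\cdot$, $\Var$ and $\Cov$ for the
tilted law, and add a subscript $k$ to condition on $\cF_k$.

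The map $\varphi$ is monotone. If $D$ is a sum of functions of independent groups
of variables, then $\varphi$ is additive and the groups remain independent under
the tilted law. Every $D$ below is Lipschitz in its Gaussian variables, apart
from one quadratic term whose recursion is explicit. This justifies the
differentiations and integrations by parts.

\begin{lemma}\label{lem:calc}
Let a prime denote the derivative in a real parameter of $D$.
\begin{enumerate}
\item[(a)] $X_k'=\av{D'}_k$.
\item[(b)] If $D''=0$, then $X_k''\ge c_{k+1}\Var_k(D')$ for $k<r$.
\item[(c)] $\varphi(\tilde D)\ge\varphi(D)+\av{\tilde D-D}$, under the tilted law
of $D$.
\end{enumerate}
\end{lemma}

\begin{proof}
Differentiating the recursion gives $X_{k-1}'=\av{X_k'}_{k-1}$ and
$X_{k-1}''=\av{X_k''}_{k-1}+c_k\Var_{k-1}(X_k')$. The first relation is (a). The
second gives $X_k''=\sum_{l>k}c_l\av{(X_l'-X_{l-1}')^2}_k$, and (b) follows since
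martingale increments are orthogonal. For (c), Jensen's inequality gives
$\tilde X_{k-1}-X_{k-1}\ge\av{\tilde X_k-X_k}_{k-1}$ at each level.
\end{proof}

\subsection{Free energy correspondence}

For the free energy we take $r\ge2$ and $\beta=c_r>1$, and put $\eta=\max_kd_k$.
Terms $o(1)$ refer to $n\to\infty$ with $c$ fixed. Each block $\omega_k$ contains
standard Gaussian vectors $u^{(k)}\in\R^m$ and $h^{(k)}\in\R^n$. The first block
also contains $G$, and the last also contains a uniform point $\sigma=(x,y)$ of
$\cX\times\mathbb S^m$. All of these are independent. For $t\in[0,1]$ and
$P,Q\in\R^r$ with nonnegative increments, set
\begin{gather*}
u_P=\sum_k\sqrt{\Delta P_k}\,u^{(k)},\qquad
h_Q=\sum_k\sqrt{\Delta Q_k}\,h^{(k)},\\
H=\sqrt n\,\big(\sqrt t\,y^TGx+u_P\cdot y+h_Q\cdot x\big),\qquad
F(t,P,Q)=\frac1n\varphi(H).
\end{gather*}
Replacing $H$ by $\beta^{-1}\log\E_\sigma e^{\beta H}$ does not change $F$. The
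sphere is covered by at most $(3\beta)^m$ caps of radius $1/\beta$, so each such
cap has measure at least $(3\beta)^{-m}$. Keeping only the cap around $v/|v|$
gives
\begin{equation}\label{eq:cap}
\frac1\beta\log\E_ye^{\beta v\cdot y}\ge(1-\beta^{-2})|v|-\frac m\beta\log(3\beta).
\end{equation}
Also, $\cX$ has at most $2^n$ points. With
$\rho_\beta=(\log2+\alpha\log(3\beta))/\beta$, we obtain
\begin{equation}\label{eq:ground}
(1-\beta^{-2})M_n-\rho_\beta-o(1)\le F(1,0,0)\le M_n .
\end{equation}

\section{Connection to bli random processes and random duality}\label{sec:bli}

In this section the tilted law is that of $H$. Let $(\tilde x,\tilde y)$ be a
conditionally independent copy of $(x,y)$ given $\cF_k$. The overlaps at level
$k$ and their means are
\[
R_k^x=x\cdot\tilde x,\qquad R_k^y=y\cdot\tilde y,\qquad
p_k^*=\av{R_k^x},\qquad q_k^*=\av{R_k^y}.
\]
Put $\bar y_k=\av y_k$. This is a martingale and $q_k^*=\av{|\bar y_k|^2}$. Hence
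$\Delta q_{k+1}^*=\av{|\bar y_{k+1}-\bar y_k|^2}$ and $q^*\in\cS_r$. In the same
way $p^*\in\cS_r$.

The Hamiltonian is a sum of terms $\sqrt{nv}\,g\cdot\phi(\sigma)$. Here $g$ is a
standard Gaussian vector in some block $k$, and $\phi$ is one of the unit vectors
$x$, $y$, $yx^T$. Lemma~\ref{lem:calc}(a) and Gaussian integration by parts
against (\ref{eq:density}) give
\begin{equation}\label{eq:lip}
\partial_vF=\frac{\av{g\cdot\phi}}{2\sqrt{nv}}
=\frac12\Big(\beta-\sum_{l=k}^{r-1}d_l\big\langle|\av\phi_l|^2\big\rangle\Big)
\in\Big[0,\frac\beta2\Big].
\end{equation}
So $F$ is Lipschitz, uniformly in $n$. Summing over the terms, along any path,
\begin{equation}\label{eq:dF}
\dot F=\big(B(p^*,q^*)-\mathcal E\big)\,\dot t+B(\dot P,q^*)+B(p^*,\dot Q),
\qquad
\mathcal E=\frac12\sum_{k<r}d_k\Cov(R_k^x,R_k^y).
\end{equation}
The next lemma shows that $\mathcal E$ is small when the exponents are closely
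spaced.

\begin{lemma}\label{lem:conc}
Uniformly over $t$, $Q$, and $P$ with all $\Delta P_k\ge n^{-1/2}$,
\[
\Var(R_k^y)\le2\Delta q_{k+1}^*+o(1)\qquad(1\le k<r).
\]
Consequently $|\mathcal E|\le\sqrt{\beta\eta/2}+o(1)$.
\end{lemma}

\begin{proof}
Put $\lambda_k=\sqrt{n\Delta P_k}$ and, for $k<r$,
\[
Y_k=y\cdot\bar y_k,\qquad
Z_k=y\cdot\Big(\frac{u^{(k+1)}}{\lambda_{k+1}}-\frac{u^{(k)}}{\lambda_k}\Big),
\qquad \tau_k=\lambda_k^{-2}+\lambda_{k+1}^{-2}\le2n^{-1/2}.
\]

\emph{Step 1: $Z_k$ concentrates.} Given $\sigma$, the function $H$ is linear in
the Gaussian variables. Each $X_k$ with $k<r$ is convex in them, by
Lemma~\ref{lem:calc}(b). So (\ref{eq:density}) and the Brascamp--Lieb inequality
give $\Var(Z_k\mid\sigma)\le\tau_k$. For a permutation matrix $\Pi$ and an
orthogonal matrix $O$, the map
\[
(x,y,G,h^{(l)},u^{(l)})\mapsto(\Pi x,Oy,OG\Pi^T,\Pi h^{(l)},Ou^{(l)})
\]
preserves $H$, $Z_k$ and the law of each block, hence also the tilted law. These
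maps act transitively on $\cX\times\mathbb S^m$. Thus $\av{Z_k\mid\sigma}$ is
constant, and $\Var(Z_k)\le\tau_k$.

\emph{Step 2: integration by parts.} Use $U_k=\sum_{l\le k}\lambda_lu^{(l)}$,
$1\le k\le r$, as coordinates in place of the $u^{(k)}$, with $U_0=0$. Among
these, $X_k$ depends only on $U_k$, and $H$ only on $U_r$. Shifting the argument
$U_k$ of $X_k$ by $v$ amounts to adding $v\cdot y$ to $H$. So, for $k<r$,
Lemma~\ref{lem:calc} gives
\[
\nabla_{U_k}X_k=\bar y_k,\qquad
\nabla^2_{U_k}X_k\succeq c_{k+1}\Cov_k(y)\succeq d_k\Cov_k(y).
\]
The part of the joint log-density that involves $U_k$ is
\[
-\frac{|U_k-U_{k-1}|^2}{2\lambda_k^2}-\frac{|U_{k+1}-U_k|^2}{2\lambda_{k+1}^2}
-d_kX_k .
\]
Applying $\partial=y\cdot\nabla_{U_k}$ to it gives $Z_k-d_kY_k$. Integration by
parts in $U_k$, with $\sigma$ and all other coordinates fixed, therefore yields
\begin{equation}\label{eq:ibp}
\av{(Z_k-d_kY_k)f}=-\av{\partial f}.
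\end{equation}

\emph{Step 3: two uses of (\ref{eq:ibp}).} The choice $f=1$ gives
$\av{Z_k}=d_k\av{Y_k}$. Next take $f=Z_k+d_kY_k$. Since $\partial Z_k=-\tau_k$ and
$\partial Y_k\ge d_k\,y^T\Cov_k(y)\,y$, we get
\[
0\le\Var(Z_k)\le d_k^2\Var(Y_k)+\tau_k-d_k^2\av{y^T\Cov_k(y)\,y}.
\]
Given $\cF_k$ and $y$, the overlap $R_k^y$ has mean $Y_k$ and variance
$y^T\Cov_k(y)\,y$. Hence
\begin{equation}\label{eq:var}
\Var(R_k^y)\le2\Var(Y_k)+\tau_k/d_k^2 .
\end{equation}
Now let $k\le r-2$. Apply (\ref{eq:ibp}) at level $k+1$ to bounded functions of
$\sigma$ and the first $k$ blocks, which do not involve $U_{k+1}$. This gives
$\av{Z_{k+1}-d_{k+1}Y_{k+1}\mid\cF_k,\sigma}=0$, that is,
\[
Y_k=\big\langle Z_{k+1}/d_{k+1}-y\cdot(\bar y_{k+1}-\bar y_k)\bigm|\cF_k,\sigma
\big\rangle .
\]
By Step 1, $\sqrt{\Var(Y_k)}\le\sqrt{\tau_{k+1}}/d_{k+1}+\sqrt{\Delta q_{k+1}^*}$.
With (\ref{eq:var}) this proves the variance bound for $k\le r-2$. For $k=r-1$ we
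have directly $\Var(R_k^y)\le1-(q_{r-1}^*)^2\le2\Delta q_r^*$.

Finally, $|R_k^x|\le1$, $\sum_kd_k^2\le\beta\eta$ and
$\sum_k\Delta q_{k+1}^*\le1$. The bound on $\mathcal E$ follows by
Cauchy--Schwarz.
\end{proof}

\begin{theorem}\label{thm:interp}
Fix $c$ and let $n$ be large enough. For every $p\in\cS_r$ there is $q\in\cS_r$,
depending continuously on $p$, such that
\begin{equation}\label{eq:dual}
\big|F(1,0,0)-\big(F(0,p,q)-B(p,q)\big)\big|\le\sqrt{\beta\eta}.
\end{equation}
Likewise, for every $q\in\cS_r$ there is $p\in\cS_r$ such that (\ref{eq:dual})
holds.
\end{theorem}

\begin{proof}
Let $e=n^{-1/2}(1,2,\dots,r)$. Given $p$, define a path for $s\in[0,1]$ by
\[
t=1-s,\qquad P=e+sp,\qquad \dot Q=q^*(t,P,Q),\quad Q(0)=e .
\]
The function $q^*$ is smooth in $\sqrt t$, $\sqrt{\Delta P_k}$ and
$\sqrt{\Delta Q_k}$. Since $q^*\in\cS_r$, all increments of $P$ and $Q$ stay in
$[n^{-1/2},2]$, where $q^*$ is Lipschitz in $(P,Q)$ for fixed $n$. So the solution
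exists on $[0,1]$, is unique, and depends continuously on $p$. Set
$q=Q(1)-e=\int_0^1q^*\,ds\in\cS_r$.

In (\ref{eq:dF}) the two terms $B(p^*,q^*)$ cancel, leaving
$\dot F=B(p,\dot Q)+\mathcal E$. Hence
\[
F(0,e+p,e+q)-F(1,e,e)=B(p,q)+\int_0^1\mathcal E\,ds .
\]
Removing $e$ costs $o(1)$ by (\ref{eq:lip}), and Lemma~\ref{lem:conc} gives
(\ref{eq:dual}). For the second claim take $Q=e+sq$ and $\dot P=p^*(t,P,Q)$, with
$P(0)=e$.
\end{proof}

Theorem~\ref{thm:interp} takes the place of the sfl RDT frame. Indeed, by
(\ref{eq:dF}) the $t$-derivative of $F(t,(1-t)p,(1-t)q)-(1-t)B(p,q)$ is
$-\frac12\sum_kd_k\av{(R_k^x-p_k)(R_k^y-q_k)}$. The frame postulates a path of
stationary parameters along which this term vanishes, and the two endpoints then
agree at once.

\section{Practical realization}

Let $g_k$ be a standard normal scalar in block $k$, and put
$g_p=\sum_k\sqrt{\Delta p_k}\,g_k$. For $r\ge1$ and $p,q\in\cS_r$, the
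\emph{fully lifted random dual} is
\begin{equation}\label{eq:psi}
\prd(p,q,c,\gamma,\nu)=-B(p,q)+a\nu+\varphi(|g_q-\nu|)
+\gamma+\alpha\,\varphi\Big(\frac{g_p^2}{4\gamma}\Big).
\end{equation}
This is the functional of \cite[Theorem 2]{S24} with the levels listed in reverse.
Our $p_k,q_k,c_k,\gamma$ are $\mathbf p_{r+1-k},\mathbf q_{r+1-k},
\mathbf c_{r+2-k},\gamma_{sq}$ there, and the binary term used there is
$z-2\min(z-\nu,0)=|z-\nu|+\nu$.

Put $b_k=2\gamma-\sum_{l>k}c_l\Delta p_l$ for $0\le k\le r$. We always require
$b_1>0$, so that all $b_k$ are positive. For a standard normal $g$ and $b>cs$,
\[
\frac1c\log\E e^{c(z+\sqrt sg)^2/(2b)}
=\frac{z^2}{2(b-cs)}+\frac1{2c}\log\frac b{b-cs}.
\]
Iterating this gives
\begin{equation}\label{eq:sph}
2\varphi\Big(\frac{g_p^2}{4\gamma}\Big)
=\frac{p_1}{b_1}+\sum_{k=2}^r\frac1{c_k}\log\frac{b_k}{b_{k-1}} .
\end{equation}
A \emph{stationary point of level $r$} is a point with $q_1<\dots<q_r$ that solves
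the system of \cite{S24},
\begin{equation}\label{eq:stat}
\partial_{p_k}\prd=\partial_{q_k}\prd=\partial_{c_{k+1}}\prd=0\quad(1\le k<r),
\qquad\partial_\gamma\prd=\partial_\nu\prd=0 .
\end{equation}
Derivatives in $p$ are computed from (\ref{eq:sph}). At $q_1=0$ the derivative in
$q_1$ is taken from the right.

\subsection{Closed form relations}

We first trade $(p,\gamma)$ for one scalar $L>0$. Put
$L_k=L+\sum_{l>k}c_l\Delta q_l$ for $0\le k\le r$, and
\begin{equation}\label{eq:C}
\cC(q,c,L,\nu)=a\nu+\varphi(|g_q-\nu|)+\frac L2
+\frac\alpha2\sum_{k=1}^r\int_0^{\Delta q_k}\frac{ds}{L_k+c_ks}.
\end{equation}
Call $(p,q,\gamma,L)$ \emph{matched} if
\begin{equation}\label{eq:match}
2\gamma=\frac\alpha L,\qquad
\Delta p_k=\frac{\alpha\,\Delta q_k}{L_{k-1}L_k}\quad(1\le k\le r).
\end{equation}
For $r=2$ these are equivalent to the closed form relations of \cite{S24}.

\begin{lemma}\label{lem:alg}
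Fix $c$ and $\nu$.
\begin{enumerate}
\item[(a)] For all $p,q\in\cS_r$ and $L>0$ there is $\gamma$ with $\prd\le\cC$.
\item[(b)] At a matched point, $\prd-\cC$ vanishes together with its gradient in
$(p,q,c,\gamma,L,\nu)$.
\item[(c)] Each $q\in\cS_r$ belongs to exactly one matched point with
$p\in\cS_r$. The resulting map $p=T(q)$ is continuous.
\item[(d)] Every stationary point is matched, with $L=\alpha/(2\gamma)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The definitions and summation by parts give
\[
b_kL_k-b_{k-1}L_{k-1}=c_k(L_k\Delta p_k-b_{k-1}\Delta q_k),\qquad
\sum_{k=1}^r(L_k\Delta p_k-b_{k-1}\Delta q_k)=L-2\gamma+2B(p,q).
\]
The $k$th integral in (\ref{eq:C}) is $q_1/L_1$ for $k=1$ and
$c_k^{-1}\log(L_{k-1}/L_k)$ otherwise. Set
$w_k=\alpha\log(b_kL_k/\alpha)+\alpha-b_kL_k\le0$. Using (\ref{eq:sph}) and
$b_0=b_1$, we find
\begin{equation}\label{eq:key}
2(\prd-\cC)=(\alpha-b_1L_1)\Big(\frac{p_1}{b_1}-\frac{q_1}{L_1}\Big)
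+\sum_{k=2}^r\frac{w_k-w_{k-1}}{c_k}.
\end{equation}

(a) Choose $\gamma$ so that $b_1=\alpha/L_1$. Then the first term and $w_1$
vanish. Since $1/c_k$ decreases, the sum is a combination of $w_2,\dots,w_r$ with
nonnegative coefficients.

(b) By downward induction, (\ref{eq:match}) gives $b_kL_k=\alpha$ for all $k$.
It then gives $p_1/b_1=q_1/L_1$, because $L_0=L_1$. So both factors of the first
term of (\ref{eq:key}) vanish, and each $w_k$ is at its maximum $0$.

(c) We need $\sum_k\alpha\Delta q_k/(L_{k-1}L_k)=1$. The left side is continuous in
$(q,L)$ and decreases strictly to $0$ as $L\to\infty$. It tends to infinity as
$L\to0$, since $L_k=L$ for the last $k$ with $\Delta q_k>0$. So there is a unique
root $L$, and it is continuous in $q$.

(d) Put $\tilde q_k=\alpha\sum_{l\le k}\Delta p_l/(b_{l-1}b_l)$. Differentiating
(\ref{eq:sph}) gives $\partial_{p_k}\prd=\frac12d_k(q_k-\tilde q_k)$ and
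$\partial_\gamma\prd=1-\tilde q_r$. So $q=\tilde q$ at a stationary point. With
$L=\alpha/(2\gamma)$, downward induction gives $L_k=\alpha/b_k$, and
(\ref{eq:match}) follows.
\end{proof}

\subsection{Handling the decoupled problem}

Since $|z|\ge\pm z$ and the recursion is explicit for linear functions,
\begin{equation}\label{eq:coer}
\varphi(|g_q-\nu|)\ge|\nu|+\frac12\sum_kc_k\Delta q_k .
\end{equation}
As $|a|<1$, the function $a\nu+\varphi(|g_q-\nu|)$ has a minimizer in $\nu$.

\begin{lemma}\label{lem:end}
Fix $c$, with $c_r=\beta>1$, and $p,q\in\cS_r$.
\begin{enumerate}
\item[(a)] For all $\gamma$ and $\nu$, we have $F(0,p,q)-B(p,q)\le\prd$, where
$\prd$ is taken with $(m/n,a_n)$ in place of $(\alpha,a)$.
\item[(b)] If $(p,q,\gamma,L)$ is matched and $\nu$ is a minimizer as above, then
\[
\liminf_{n\to\infty}F(0,p,q)-B(p,q)\ge\cC(q,c,L,\nu)-\rho_\beta
-\frac{\sqrt\alpha+\beta}{\beta^2}.
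\]
\end{enumerate}
\end{lemma}

\begin{proof}
Write $h=h_q$ and $u=u_p$, and set
\[
D=na_n\nu+\sum_{i=1}^n|h_i-\nu|+n\gamma+\frac{|u|^2}{4\gamma}.
\]
By additivity, $\varphi(D)/n-B(p,q)$ is $\prd$ taken with $(m/n,a_n)$. For
$x\in\cX$,
\begin{equation}\label{eq:lag}
\sqrt n\,h\cdot x=na_n\nu+\sum_i(h_i-\nu)\sqrt n\,x_i .
\end{equation}
Also $\sqrt n\,|u|\le n\gamma+|u|^2/(4\gamma)$. So $H\le D$ at $t=0$, which proves
(a).

For (b), let $\tilde D=\sqrt n\max_{x\in\cX}h\cdot x+(1-\beta^{-2})\sqrt n\,|u|$.
By (\ref{eq:cap}) and Lemma~\ref{lem:calc}(c),
\[
F(0,p,q)+\rho_\beta+o(1)\ge\frac{\varphi(\tilde D)}n
\ge\frac{\varphi(D)}n-\frac{\av{D-\tilde D}}n ,
\]
now under the tilted law of $D$. Under this law the $h_i$ are i.i.d., and so are
the $u_j$. Their laws do not depend on $n$, have no atoms and have finite second
moments. We have $\partial_\nu\prd=0$ by the choice of $\nu$, and
$\partial_\gamma\prd=0$ by Lemma~\ref{lem:alg}(b). By Lemma~\ref{lem:calc}(a)
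these equations read
\[
\av{\sign(h_1-\nu)}=a,\qquad\alpha\av{u_1^2}=4\gamma^2 .
\]

\emph{(i) The binary part.} Changing $K=\frac12|\sum_i\sign(h_i-\nu)-na_n|$ of the
signs $\sign(h_i-\nu)$ produces a point of $\sqrt n\,\cX$. By (\ref{eq:lag}), the
binary part of $D-\tilde D$ is at most $2\sqrt K\,(\sum_i(h_i-\nu)^2)^{1/2}$. The
law of large numbers gives $\av K=o(n)$, so this has mean $o(n)$ by
Cauchy--Schwarz.

\emph{(ii) The spherical part.} We have $|u|^2/n\to4\gamma^2$ in $L^1$. So the
spherical part of $\av{D-\tilde D}/n$ tends to $2\gamma/\beta^2$. Summing
(\ref{eq:match}) gives $1\ge\alpha/L_0^2$. Hence $b_0=\alpha/L_0\le\sqrt\alpha$ and
$2\gamma=b_0+\sum_kc_k\Delta p_k\le\sqrt\alpha+\beta$.

Since $\prd=\cC$ at a matched point, (b) follows.
\end{proof}

\subsection{Stationary points and the main theorem}

The functional $\cC$ extends continuously to nondecreasing $c$, a zero exponent
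meaning a plain expectation. It is unchanged when two levels with the same
exponent are merged. It is also unchanged when a level $k\ge2$ with
$\Delta q_k=0$ is inserted or deleted. Let $\xi^{(r)}(\delta)$ be the infimum of
$\cC$ over all $(q,c,L,\nu)$ of level at most $r$.

\begin{lemma}\label{lem:stat}
The number $\xi^{(r)}(\delta)$ is the value of $\prd$ at a stationary point of
level at most $r$, and it is the least such value.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:alg}(b),(d), each such value is a value of $\cC$, so it is at
least $\xi^{(r)}(\delta)$.

Next we show that the infimum is attained. By (\ref{eq:coer}),
$\cC\ge(1-|a|)|\nu|+L_0/2$. So we may take a minimizing sequence of level $r$
along which $q$, $\nu$ and all $L_k$ converge, and each $c_k$ converges in
$[0,\infty]$. Let $j$ be the last index for which $c_j$ stays bounded. Then
$q_j\to1$, because $L_0$ is bounded. The argument for (\ref{eq:coer}), applied to
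the levels above $j$, gives
\[
X_j\ge\Big|\sum_{k\le j}\sqrt{\Delta q_k}\,g_k-\nu\Big|+\frac{L_j-L}2 .
\]
Thus $\cC$ is at least the expression (\ref{eq:C}) formed from the first $j$
levels, with $L_j$ in place of $L$. The integrals in that expression add up to at
least $\int_0^{q_j}ds/(L_j+c_js)$, so $L_j$ cannot tend to $0$. Its parameters
therefore converge to a minimizer of level $j$.

Take a minimizer with as few levels as possible. Then $c$ and $q$ are strictly
increasing. So all derivatives of $\cC$ in its free variables vanish, except
possibly the one in $q_1$ when $q_1=0$. The equation $\partial_L\cC=0$ reads
$\sum_k\alpha\Delta q_k/(L_{k-1}L_k)=1$. Hence (\ref{eq:match}) defines a matched
point, and Lemma~\ref{lem:alg}(b) carries the value and the derivatives over to
$\prd$.

If $q_1=0$, then $p_1=0$. Since $\Delta q_2>0$, the function $X_1$ of $|g_q-\nu|$
is smooth, and the heat equation gives
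\[
\partial_{q_1}\cC=\partial_{q_1}\prd
=\frac{c_2}2\big(p_1-\E(\partial_\nu X_1)^2\big)\le0 .
\]
Minimality gives the opposite inequality, so this derivative vanishes too.
\end{proof}

\begin{theorem}\label{thm:main}
Let $\alpha\in(0,\infty)$ and $\delta\in(0,1)$. The limit $\xi(\delta)=\lim_nM_n$
exists, and $\xi(\delta)\le\prd$ at every stationary point of every level. For
each $r$, let $(\hat p,\hat q,\hat c,\hat\gamma,\hat\nu)$ be a solution of
(\ref{eq:stat}) of least value among those of level at most $r$. Such a solution
exists, and
\[
\xi(\delta)=\lim_{r\to\infty}\prd(\hat p,\hat q,\hat c,\hat\gamma,\hat\nu)
=\inf_{r,q,c,L,\nu}\cC(q,c,L,\nu),
\]
the sequence being nonincreasing in $r$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:stat} it is enough to show that $M_n\to\inf\cC$.

\emph{Upper bound.} Fix $(q,c,L,\nu)$ and a large $\beta$. Insert levels with
$\Delta q_k=0$ until the largest exponent is $\beta$ and $\eta\le\beta^{-3}$. This
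leaves $\cC$ unchanged. Theorem~\ref{thm:interp} supplies a $p$ for this $q$.
Apply Lemma~\ref{lem:end}(a) with the $\gamma$ of Lemma~\ref{lem:alg}(a), both
taken with $(m/n,a_n)$. Since $\cC$ is affine in $(\alpha,a)$, we get
$F(1,0,0)\le\cC+1/\beta+o(1)$. By (\ref{eq:ground}),
\[
(1-\beta^{-2})\limsup_{n\to\infty}M_n\le\cC(q,c,L,\nu)+\rho_\beta+1/\beta .
\]
Let $\beta\to\infty$ and take the infimum.

\emph{Lower bound.} Fix any $c$ with $c_r=\beta>1$ and $\eta\le\beta^{-3}$. Compose
the map $p\mapsto q$ of Theorem~\ref{thm:interp} with the map $T$ of
Lemma~\ref{lem:alg}(c). This is a continuous map of the compact convex set $\cS_r$
into itself, so it has a fixed point by Brouwer's theorem. Thus, for each large
$n$, (\ref{eq:dual}) holds at some pair $(T(q^n),q^n)$.

Pass to a subsequence along which $M_n$ tends to its lower limit and $q^n\to q$.
By (\ref{eq:lip}) and the continuity of $T$, replacing the pair by $(T(q),q)$
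costs $o(1)$. Now (\ref{eq:ground}) and Lemma~\ref{lem:end}(b) give
\[
\liminf_{n\to\infty}M_n\ge\inf\cC-\rho_\beta-\frac{\sqrt\alpha+\beta}{\beta^2}
-\frac1\beta .
\]
Let $\beta\to\infty$.
\end{proof}

\subsection{The first two levels of lifting}\label{sec:levels}

\textbf{\emph{First level.}} For $r=1$, the system (\ref{eq:stat}) gives
$\hat\gamma=\sqrt\alpha/2$ and $\hat\nu=-\sqrt2\erfinv(1-2\delta)$. Hence
\[
\xi^{(1)}(\delta)=\sqrt\alpha+\sqrt{2/\pi}\;e^{-\erfinv(1-2\delta)^2}.
\]
From this function \cite{S24} obtains the first level capacities $0.137906$ (AGS)
and $0.129490$ (NLT).

\textbf{\emph{Second level.}} Take $\delta=\frac12$, $r=2$, $q_1=\nu=0$ and
$L=\sqrt\alpha$. As $c_2\to0$,
\[
\cC=\xi^{(1)}(\tfrac12)+\Big(\frac14-\frac1\pi\Big)c_2+O(c_2^2).
\]
So $\xi^{(2)}(\frac12)<\xi^{(1)}(\frac12)$ for every $\alpha$, and equality with
$\xi(\delta)$ cannot hold at every stationary point. By Theorem~\ref{thm:main}, a
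stationary point is exact if and only if no stationary point of any level has a
smaller value.

\textbf{\emph{Capacities.}} Since $\xi\le\xi^{(r)}$, the NLT barrier
$\xi_1(\delta)>\xi_1(0)$ is present whenever
$a^2+\xi^{(r)}(\delta)^2<1+\alpha$ on some level. The AGS capacity depends on the
local minima of $\xi_1$, which bounds on its values do not locate. We make no
claim about the accuracy of its finite level values.

\textbf{\emph{The law of $G$.}} Theorem~\ref{thm:main} concerns Gaussian $G$, as
does \cite[Theorem 2]{S24}. The passage to $\pm1$ entries suggested in \cite{S24}
fails in general; compare \cite[Proposition 1.6]{ABC}. For $\delta=\frac12$, a
point of $\cX$ nearly aligned with one $\pm1$ row gives
$|Gx|\ge(1-o(1))\sqrt n$, whereas $\xi^{(1)}(\frac12)<1$ for $\alpha\le0.04$.

\section{Conclusion}

We proved the lifted random duality formula of \cite{S24} without the sfl RDT
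frame. Closely spaced exponents make the overlaps concentrate, a differential
equation decouples the two species, and the identity (\ref{eq:key}) turns the
result into matching bounds. The relevant stationary points are the minimizers of
$\cC$. This accounts for the numerical observation in \cite{S24} that the
stationarity in $c$ is a minimization. We have not determined for which
$(\alpha,\delta)$, if any, a finite level is exact.

\begin{thebibliography}{99}\small

\bibitem{ABC} A.~Ali, J.~Boursier, H.-B.~Chen, F.-H.~Ho, V.~Issa and
J.-C.~Mourrat. Free energy of the Hopfield model. arXiv:2611.03306, 2026.

\bibitem{AGS} D.~J.~Amit, H.~Gutfreund and H.~Sompolinsky. Storing infinite
numbers of patterns in a spin-glass model of neural networks.
\emph{Phys. Rev. Lett.}, 55:1530, 1985.

\bibitem{BaM} J.~Barbier and N.~Macris. The adaptive interpolation method for
proving replica formulas. Applications to the Curie--Weiss and Wigner spike
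models. \emph{J. Phys. A}, 52:294002, 2019.

\bibitem{BM} J.~Boursier and J.-C.~Mourrat. Free energy of non-convex
multi-species Ising spin glasses with external fields. arXiv:2610.18350, 2026.

\bibitem{BL} H.~J.~Brascamp and E.~H.~Lieb. On extensions of the Brunn--Minkowski
and Pr\'ekopa--Leindler theorems, including inequalities for log concave
functions, and with an application to the diffusion equation.
\emph{J. Funct. Anal.}, 22:366--389, 1976.

\bibitem{CCM} F.~Camilli, P.~Contucci and E.~Mingione. The solution of the
Hopfield model with Gaussian patterns. arXiv:2610.32618, 2026.

\bibitem{CMa} H.-B.~Chen and J.-C.~Mourrat. Free energy of non-convex
multi-species spherical spin glasses. arXiv:2609.32710, 2026.

\bibitem{CMb} H.-B.~Chen and J.-C.~Mourrat. On Hamilton--Jacobi equations and
perceptron models. arXiv:2611.20870, 2026.

\bibitem{ChS} W.-K.~Chen and A.~Sen. Parisi formula, disorder chaos and
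fluctuation for the ground state energy in the spherical mixed $p$-spin models.
\emph{Comm. Math. Phys.}, 350:129--173, 2017.

\bibitem{CS} A.~Crisanti and H.-J.~Sommers. The spherical $p$-spin interaction
spin glass model: the statics. \emph{Z. Phys. B}, 87:341--354, 1992.

\bibitem{Gue} F.~Guerra. Broken replica symmetry bounds in the mean field spin
glass model. \emph{Comm. Math. Phys.}, 233:1--12, 2003.

\bibitem{Hop} J.~J.~Hopfield. Neural networks and physical systems with emergent
collective computational abilities. \emph{Proc. Natl. Acad. Sci.}, 79:2554, 1982.

\bibitem{Int} Interpolation is all you need: mean-field spin-glasses beyond
convexity. Preprint, arXiv:2612.24240, 2026.

\bibitem{JT} A.~Jagannath and I.~Tobasco. Low temperature asymptotics of spherical
mean field spin glasses. \emph{Comm. Math. Phys.}, 352:979--1017, 2017.

\bibitem{Lou} D.~Loukianova. Lower bounds on the restitution error in the Hopfield
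model. \emph{Probab. Theory Related Fields}, 107:161--176, 1997.

\bibitem{Mou} J.-C.~Mourrat. Nonconvex interactions in mean-field spin glass
models. \emph{Probab. Math. Phys.}, 2:281--339, 2021.

\bibitem{New} C.~M.~Newman. Memory capacity in neural network models: rigorous
lower bounds. \emph{Neural Networks}, 1:223--238, 1988.

\bibitem{OAI} OpenAI. The free energy of the spherical random perceptron.
Preprint, github.com/openai/math, 2026.

\bibitem{SK} H.~Steffan and R.~K\"uhn. Replica symmetry breaking in attractor
neural network models. \emph{Z. Phys. B}, 95:249--260, 1994.

\bibitem{S23a} M.~Stojnic. Bilinearly indexed random processes -- stationarization
of fully lifted interpolation. arXiv:2311.18097, 2023.

\bibitem{S23b} M.~Stojnic. Fully lifted random duality theory. arXiv:2312.00070,
2023.

\bibitem{S24} M.~Stojnic. Capacity of the Hebbian-Hopfield network associative
memory. arXiv:2403.01907, 2024.

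\bibitem{Tal} M.~Talagrand. Rigorous results for the Hopfield model with many
patterns. \emph{Probab. Theory Related Fields}, 110, 1998.

\end{thebibliography}
\end{document}
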